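# CHAINS OF NEAR-MINIMUM CUTS BETWEEN A SOURCE AND A SINK IN AN UNDIRECTED NETWORK

Claude

*Autonomous unpublished manuscript*

**Abstract** The minimum cuts that separate two adjacent vertices of an edge-weighted, undirected network form a chain. The cactus algorithm of Nagamochi and Kameda rests on this fact, and may use any edge as its source and sink. We determine how far the fact extends to the cuts of weight at most $\alpha$ times the minimum, for fixed $\alpha\ge 1$. In some networks with $n$ vertices, every choice of source and sink requires $\Omega(n^{\lfloor 2\alpha\rfloor-2})$ chains. We prove that the last two vertices of any maximum adjacency ordering require only $O(n^{\lfloor 2\alpha\rfloor-2})$ chains, whereas an arbitrary edge can be worse by a factor of order $n$ when $2\alpha$ is not an integer. A single chain is guaranteed for a suitable pair exactly when $\alpha<4/3$, and for the last two vertices exactly when $\alpha<5/4$. For $\alpha<3/2$, the last two vertices require $\Theta(1/(3-2\alpha))$ chains in the worst case.

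## 1. Introduction

Let $N=(V,E,c)$ be a connected undirected network with $n$ vertices and positive edge weights, and let $\lambda$ be the weight of a minimum cut. All minimum cuts of $N$ can be represented by a cactus [5]. The classical constructions of this cactus start from a lemma of Karzanov and Timofeev [8]: if $s$ and $t$ are adjacent, then the minimum cuts separating them are nested. These cuts can be stored as one ordered partition of $V$, after which $s$ and $t$ are identified and the step is repeated. Nagamochi and Kameda [11] showed that the cactus can be assembled whichever edge is chosen at each step. They used this freedom to choose pairs whose maximum flows are cheap to compute.

Much is also known about the **$\alpha$-cuts**, that is, the cuts of weight at most $\alpha\lambda$. Their number is at most $\binom n2$ for $\alpha<4/3$ [12], is $O(n^2)$ for $\alpha<3/2$ [6], and is $O(n^{\lfloor2\alpha\rfloor})$ for every fixed $\alpha$ [7]. Cong and Xu [4] recently proved the bound $O(n^{\lceil2\alpha\rceil-1})$ for cuts strictly lighter than $\alpha\lambda$. The $\alpha$-cuts have a polygon representation for $\alpha<6/5$ [3]. For $\alpha<5/4$, Sun [14] displays them as arcs in four circular orders, and also constructs the cactus in linear time. These results concern the family of all $\alpha$-cuts. They do not tell us how many chains a given source and sink require, since the arcs of even one circular order that separate two vertices may need $\Omega(n)$ chains.

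In this paper we ask how many chains are needed for the $\alpha$-cuts that separate $s$ and $t$, and how the answer depends on the choice of the pair. We call the last two vertices of a maximum adjacency ordering [10] an **MA-pair**. For fixed $\alpha\ge1$ and $K=\lfloor2\alpha\rfloor$, we obtain the following.

- An MA-pair needs $O(n^{K-2})$ chains (Theorem 5.5), and no rule for choosing the pair has a better worst-case order (Theorem 3.1). Thus one rule, which does not depend on $\alpha$, is optimal up to a constant factor for every $\alpha$.
- The freedom established in [11] is lost. If $2\alpha$ is not an integer, even an edge of a minimum cut may need $\Omega(n^{K-1})$ chains (Theorem 3.1).
- The chain lemma remains true for a suitable pair in every network if and only if $\alpha<4/3$, and for all MA-pairs if and only if $\alpha<5/4$ (Theorems 4.3 and 4.1).
- For $\alpha<3/2$, the worst case for an MA-pair lies between $\lfloor1/(3-2\alpha)\rfloor$ and $C/(3-2\alpha)$, where $C$ is an absolute constant (Theorem 6.2).

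It follows that all $\alpha$-cuts can be divided into $O(n^{K-1})$ chains, and into $n-1$ chains if $\alpha<4/3$ (Corollary 7.1). These statements refine the counting theorems of [7] and [12], respectively.

## 2. Preliminaries

### 2.1. Notation

For $X\subseteq V$, let $\overline X=V-X$, let $\delta(X)$ be the set of edges between $X$ and $\overline X$, and let $d(X)=c(\delta(X))$. We write $c(X,Y)$ for the total weight between disjoint sets $X$ and $Y$, and $\triangle$ for symmetric difference. A set $X$ **splits** $A$ if both $X$ and $\overline X$ meet $A$. It **spans** an edge if it contains both ends. An edge is **critical** if it lies in a minimum cut.

For distinct $s,t\in V$, define
$$\mathcal C_\alpha(s,t)=\{X\mid s\in X\subseteq V-t,\ d(X)\le\alpha\lambda\}.$$
Let $w_\alpha(s,t)$ be the least number of chains, under inclusion, into which this family can be partitioned. By Dilworth's theorem, it equals the largest size of an antichain in the family. A chain has at most $n-1$ members.

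Except in the examples of Theorem 3.1 and the cubic graphs of Theorem 4.3, we scale the weights so that $\lambda=1$. We use the fractional form of the tree packing theorem.

**Lemma 2.1** [13, 15] *If every cut of a network has weight at least 1, then the network has a random spanning tree that contains each edge $e$ with probability at most $2c(e)$.* □

### 2.2. Maximum Adjacency Orderings

For an ordering $v_1,\dots,v_n$ of $V$, let $V_i=\{v_1,\dots,v_i\}$. The ordering is a **maximum adjacency ordering** if $c(v_i,V_{i-1})\ge c(v_j,V_{i-1})$ whenever $i<j$. In this case $(s,t)=(v_{n-1},v_n)$ is an MA-pair. The next lemma describes the last tree in each of the forests of Nagamochi and Ibaraki [10].

**Lemma 2.2** *Let $(s,t)$ be an MA-pair. There are trees $T_\tau$ in $N$, $0\le\tau<1$, with vertex sets $R_\tau$, satisfying the following.*

(i) *Each $R_\tau$ is a final segment of the ordering and contains $s$ and $t$. Moreover, $R_\sigma\subseteq R_\tau$ for $\sigma\ge\tau$.*

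(ii) *For each edge $e$, the set $\{\tau\mid e\in T_\tau\}$ has measure at most $c(e)$.*

**Proof:** Let $i$ be the largest index with $c(v_i,V_{i-1})\le\tau$, and put $R_\tau=\{v_i,\dots,v_n\}$. The index 1 satisfies this inequality and the index $n$ does not, so (i) holds.

For $j>i$, join $v_j$ to $v_p$, where $p$ is determined by
$$c(v_j,V_{p-1})\le\tau<c(v_j,V_p).$$
We have $p<j$ by the choice of $i$. We have $p\ge i$ because $c(v_j,V_{i-1})\le c(v_i,V_{i-1})\le\tau$. Hence these edges form a tree on $R_\tau$. The edge $(v_p,v_j)$ is used only for $\tau$ in an interval of length $c(v_p,v_j)$. □

## 3. Lower Bounds

This section gives the examples that limit any extension of the chain lemma. The first is based on the familiar network of parallel paths.

**Theorem 3.1** *Fix $\alpha\ge1$ and let $K=\lfloor2\alpha\rfloor$.*

(i) *There are arbitrarily large networks with unit weights in which $w_\alpha(s,t)=\Omega(n^{K-2})$ for every pair $s,t$.*

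(ii) *If $2\alpha$ is not an integer, there are arbitrarily large networks having a critical edge $(s,t)$ with $w_\alpha(s,t)=\Omega(n^{K-1})$.*

**Proof:** (i) Join two poles by $K$ internally disjoint paths, each with $L\ge2$ unit edges. Then $\lambda=2$ and $n\le KL$. Choosing one edge from each path gives $L^K$ cuts of weight $K\le\alpha\lambda$.

Two vertices on a common path are separated by at least $L^{K-1}$ of these cuts. Two inner vertices at positions $i$ and $j$ of different paths are separated by $(i(L-j)+j(L-i))L^{K-2}\ge L^{K-1}$ of them. Thus $w_\alpha(s,t)\ge L^{K-1}/n$ for every pair.

(ii) Call the poles $s$ and $u$, and let $\eta=2\alpha-K$. Add a vertex $t$ with $c(s,t)=\eta$ and $c(u,t)=2-\eta$. Then $\lambda=2=d(t)$, so $(s,t)$ is critical. Placing $t$ on the side of $u$ turns each of the $L^K$ cuts into a member of $\mathcal C_\alpha(s,t)$. □

The second example concerns MA-pairs. Let $k\ge2$ and $\varepsilon=1/(2k)$. We build a network $N_k$ from $k$ layers arranged around a ring, whose positions $j$ are taken modulo $2k$.

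1. For each position $j$ and each layer $l=1,\dots,k$, take a path $Q(j,l)$ on $2k$ vertices with edges of weight 1. Call one of its ends the **head**.
2. For $l<k$, join $Q(j,l)$ and $Q(j,l+1)$ by a perfect matching with edges of weight $l\varepsilon$.
3. For each $l$ and each $j\ne l$, join the heads of $Q(j-1,l)$ and $Q(j,l)$ by an edge of weight $\varepsilon$.
4. Add a path $h_0,\dots,h_k$ with edges of weight $1/2$, and join each $h_j$ to the head of $Q(j,k)$ by an edge of weight $1/2$.

**Lemma 3.2** *In $N_k$, the pair $(h_0,h_k)$ is an MA-pair, and $w_\alpha(h_0,h_k)\ge k$ for all $\alpha\ge 3/2-1/(2k)$.*

**Proof:** See Appendix 1. □

## 4. Pairs with a Single Chain

This section finds the two thresholds below which one ordered partition still suffices.

### 4.1. MA-Pairs

The following uncrossing argument resembles the one for narrow cuts in [1]. Here the lower bound comes from the trees of Lemma 2.2.

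**Theorem 4.1** *If $\alpha<5/4$, then $w_\alpha(s,t)\le1$ for every MA-pair $(s,t)$. This is false for $\alpha\ge5/4$.*

**Proof:** The second assertion is Lemma 3.2 with $k=2$.

For the first, let $X,Y\in\mathcal C_\alpha(s,t)$ be incomparable. Put $S=X\cap Y$, $S'=\overline{X\cup Y}$, $A=X-Y$ and $B=Y-X$. We may assume that the last vertex of $A\cup B$ in the ordering lies in $A$. Using brackets for indicators, define
$$\phi(e)=[e\in\delta(X)]+[e\in\delta(Y)]-\tfrac12[e\in\delta(B)].$$
The value of $\phi$ is $1/2$ between $B$ and $S\cup S'$, is $1$ between $A$ and $S\cup S'$, is $3/2$ between $A$ and $B$, and is $2$ between $S$ and $S'$. It is zero elsewhere.

If $R_\tau$ misses $B$, then $\phi(T_\tau)\ge2$, since $T_\tau$ meets both $\delta(X)$ and $\delta(Y)$. If $R_\tau$ meets $B$, then it meets all four parts. In this case $T_\tau$ has edges between at least three different pairs of parts, so $\phi(T_\tau)\ge\frac12+\frac12+1=2$. By Lemma 2.2(ii),
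$$d(X)+d(Y)-\tfrac12d(B)=\sum_{e}c(e)\phi(e)\ge\int_0^1\phi(T_\tau)\,d\tau\ge2.$$
Since $d(B)\ge1$, we obtain $2\alpha\ge5/2$. □

### 4.2. The Best Pair

We need the following extension of the well-known inequality for three cuts. We apply it to two configurations, which appear in the theory of split systems [2] as the violation of weak compatibility and the octahedral system.

**Lemma 4.2** *Suppose that every two of the vertices $u_1,\dots,u_p$, $p\ge2$, are separated by at least two of the sets $X_1,\dots,X_k$. Then $\sum_i d(X_i)\ge p$.*

**Proof:** Let $U_j$ be the set of vertices that no $X_i$ separates from $u_j$. These sets are non-empty and disjoint. An edge lying in $h\in\{1,2\}$ of the sets $\delta(U_j)$ lies in at least $h$ of the sets $\delta(X_i)$. Hence $\sum_id(X_i)\ge\sum_jd(U_j)\ge p$. □

**Theorem 4.3** *If $\alpha<4/3$, then every network has two vertices $s,t$ with $w_\alpha(s,t)\le1$. This is false for $\alpha\ge4/3$.*

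**Proof:** In a simple 3-edge-connected cubic graph, $s$ has two neighbors $x,y\ne t$. The sets $\{s,x\}$ and $\{s,y\}$ are incomparable and have weight $4=4\lambda/3$. This proves the second assertion.

Let $\alpha<4/3$. Call $X$ **non-trivial** if $d(X)\le\alpha$ and $|X|,|\overline X|\ge2$. The sets $\{s\}$ and $V-t$ are comparable with every member of $\mathcal C_\alpha(s,t)$, so only non-trivial sets matter. We may assume that one exists.

Let $A$ be a minimal non-trivial set, and let $B=\overline A$. Let $\mathcal G$ consist of the sets $X$ with $d(X)\le\alpha$ that split both $A$ and $B$. This family is closed under complementation. By the minimality of $A$, it contains every non-trivial set that splits $A$. For $X\in\mathcal G$, we call $X\cap A$ its **trace** and write $X'=X\cap B$. We prove three facts about $X,Y,Z\in\mathcal G$.

(a) *If the traces of $X$ and $Y$ are incomparable, then $X'\cap Y'=\emptyset$ or $X'\cup Y'=B$.* Otherwise, take one vertex from each of $A\cap(X-Y)$, $A\cap(Y-X)$, $X'\cap Y'$ and $B-(X'\cup Y')$. Lemma 4.2 applied to $X,Y,A$ gives $3\alpha\ge4$.

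(b) *If the traces of $X$ and $Y$ intersect and do not cover $A$, then $X'$ and $Y'$ are comparable.* This is (a) applied to $X$ and $\overline Y$.

(c) *If $X,Y,Z$ have pairwise disjoint traces, then $X\cap Y=\emptyset$.* Suppose that $X'$ meets $Y'$. Then $X'\cup Y'=B$ by (a). So $Z'$ meets one of them, say $X'$, and $X'\cup Z'=B$. Now $Y'$ and $Z'$ both contain the non-empty set $B-X'$, so $Y'\cup Z'=B$. Thus $B-X'$, $B-Y'$ and $B-Z'$ are disjoint. Take one vertex from each of these sets and one from each of the three traces. Each of the six vertices lies in exactly two of $X,Y,Z,A$, and no two lie in the same two. Lemma 4.2 gives $4\alpha\ge6$, a contradiction.

Since $X'$ and $Y'$ are non-empty proper subsets of $B$, the conclusions of (a) and (b) cannot both hold. Hence no member of $\mathcal G$ splits both a trace and the complement of that trace in $A$.

Let $L$ be a minimal trace with at least two vertices, or let $L=A$ if there is none. If $X\in\mathcal G$ splits $L$, then $X$ or $\overline X$ has its trace properly inside $L$, and this trace is a single vertex. For $u\in L$, let $\mathcal G_u$ consist of the members of $\mathcal G$ with trace $\{u\}$. Each $\mathcal G_u$ is a chain by (b). For $s,t\in L$, every non-trivial member of $\mathcal C_\alpha(s,t)$ belongs to $\mathcal G_s$ or has its complement in $\mathcal G_t$.

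If some $\mathcal G_u$ is empty, we take $s=u$ and any other $t\in L$. Otherwise we take any distinct $s,t\in L$. If $A=\{s,t\}$, the two chains coincide. If not, some $Z\in\mathcal G$ avoids both $s$ and $t$. Indeed, we can take $Z\in\mathcal G_u$ for a third vertex $u\in L$ or, when $L=\{s,t\}$, the complement of a set with trace $L$. By (c), $X\subseteq\overline Y$ for all $X\in\mathcal G_s$ and $Y\in\mathcal G_t$. So the two chains together form one chain. □

## 5. Optimality of MA-Pairs

Throughout this section, $(s,t)$ is an MA-pair, $\alpha\ge1$ is fixed, $K=\lfloor2\alpha\rfloor$, and $\mathcal A\subseteq\mathcal C_\alpha(s,t)$ is an antichain. We shall prove that $|\mathcal A|=O(n^{K-2})$.

Following Karger [7], we describe a cut by at most $K$ edges of a spanning tree. If $\mathcal A$ is too large, then most of its members can slide along the tree in $K$ places. We show that each place accounts, on average, for weight almost $1/2$, and that the trees $T_\tau$ with $\tau\ge1/2$ account for a further $1/2$. This is impossible, since $\alpha<(K+1)/2$.

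### 5.1. Discarding Cuts Close to Lighter Cuts

If $K=2$, let $\alpha'=3/4$. If $K\ge3$, fix $\alpha'$ with $\alpha-1<\alpha'<(K-1)/2$. We call the members of $\mathcal L=\mathcal C_{\alpha'}(s,t)$ **light**. Note that $\mathcal L=\emptyset$ for $K\le3$. Fix an integer
$$q\ge4+\frac{8\alpha}{\alpha'-\alpha+1},$$
taking $q=52$ when $K=2$. The next lemma plays a role similar to that of the bound on "interesting" subtrees in [9].

**Lemma 5.1** *Let $X_r=Y_r\triangle U_r\in\mathcal C_\alpha(s,t)$ for $r=1,\dots,q$, where the sets $U_r$ are non-empty and disjoint. Suppose that all $Y_r$ agree on $U=\bigcup_rU_r$, and that the membership of each vertex in $Y_r$ changes at most once as $r$ increases. Then some $Y_r$ is light.*

**Proof:** Let $J$ be the set of indices $r$ with $1<r<q$ and $s,t\notin U_r$. Then $|J|\ge q-4$. For $r\in J$, the set $Y_r$ contains $s$ but not $t$, and
$$d(Y_r)=d(X_r)-d(U_r)+2c(\delta(Y_r)\cap\delta(U_r)).$$

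Consider an edge $(u,v)\in\delta(Y_r)\cap\delta(U_r)$ with $u\in U_r$. The vertex $u$ has the same membership in $X_1$, $X_q$ and $Y_r$. If $v\in U$, choose $j\in\{1,q\}$ with $v\notin U_j$. Otherwise choose $j\in\{1,q\}$ such that $Y_j$ and $Y_r$ agree at $v$. In both cases $X_j$ and $Y_r$ agree at $v$, so the edge lies in $\delta(X_1)\cup\delta(X_q)$.

This union has weight at most $2\alpha$, and each edge lies in at most two of the sets $\delta(U_r)$. Therefore
$$\sum_{r\in J}d(Y_r)\le|J|(\alpha-1)+8\alpha\le|J|\alpha'.\qquad\square$$

Let $H$ be any spanning tree of $N$, rooted at $t$, and write $H(X)=H\cap\delta(X)$. For $e\in H$, let $D(e)$ be the vertex set of the component of $H-e$ that avoids $t$. Any two such sets are nested or disjoint. For $F\subseteq H$, let $\langle F\rangle$ be the symmetric difference of the sets $D(e)$, $e\in F$. It is the unique set $X\subseteq V-t$ with $H(X)=F$. We shall often use the following observation: if $Z$ is connected in $H$ and spans no edge of $H(X)$, then $X$ does not split $Z$.

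We define two subfamilies of $\mathcal A$.

- $\mathcal A_1$ consists of those $X\in\mathcal A$ with $|H(X)|\le K$ for which no light $Y$ has $H(Y)$ equal to $H(X)$ minus one edge.
- $\mathcal A_2$ consists of those $X\in\mathcal A_1$ with $|H(X)|=K$ for which no light $Y$ has $H(Y)$ equal to $H(X)$ minus two edges.

**Lemma 5.2** *For each $F\subseteq H$, at most $qK$ members $X$ of $\mathcal A_1$ have $H(X)$ equal to $F$ plus one edge.*

**Proof:** We may assume $|F|\le K-1$. Each such member has the form $\langle F\rangle\triangle D(e)$. If $q$ of these sets $D(e)$ were disjoint, Lemma 5.1 would make $\langle F\rangle$ light, contrary to the definition of $\mathcal A_1$.

Suppose that $K+1$ of them were nested. Their $K$ consecutive differences are disjoint and connected in $H$. One of the differences spans no edge of $F$, and so is not split by $\langle F\rangle$. The two corresponding members of $\mathcal A$ are then comparable, a contradiction. The bound follows from Dilworth's theorem. □

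By this lemma, $\mathcal A_1$ has $O(n^{K-2})$ members with $|H(X)|<K$. It has at most $qKn|\mathcal L|$ members that differ from a light set by the addition of two tree edges. Also, at most $n|\mathcal L|$ members of $\mathcal A$ with $|H(X)|\le K$ lie outside $\mathcal A_1$. Hence
$$|\{X\in\mathcal A\mid |H(X)|\le K\}|\le|\mathcal A_2|+O(n^{K-2}+n|\mathcal L|).\tag{5.1}$$

### 5.2. Rails

Let $X_1,\dots,X_m\in\mathcal A$, where $m\ge2$. Let $e_r\in H(X_r)$, $r=1,\dots,m$, be distinct edges lying in this order on a path of $H$. Let $Z_r$ be the vertex set of the component of $H-e_r-e_{r+1}$ between the two deleted edges, and put $Z=Z_1\cup\dots\cup Z_{m-1}$. We call $(e_1,\dots,e_m)$ a **rail** for $X_1,\dots,X_m$ if

- $t\notin Z$ and $d(Z)\le2\alpha$, and
- for every $r$, the set $Z$ spans no edge of $H(X_r)-e_r$.

For $F\subseteq H$ with $|F|=K-2$, let $\mathcal S(F)=\{X\in\mathcal A_2\mid F\subseteq H(X)\}$.

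**Lemma 5.3** *For each $m\ge2$ there is a number $M$, depending only on $m$, $K$ and $q$, with the following property. Any $M$ members of $\mathcal S(F)$ include sets $X_1,\dots,X_m$ with $H(X_r)=F\cup\{e_r,f_r\}$ such that both $(e_1,\dots,e_m)$ and $(f_1,\dots,f_m)$ are rails for them.*

**Proof:** See Appendix 2. □

We now use the maximum adjacency ordering. Let $g(e)$ be the measure of $\{\tau\ge1/2\mid e\in T_\tau\}$, and put $c'=c-g$. By Lemma 2.2, $c'(e)$ is at least the measure of $\{\tau<1/2\mid e\in T_\tau\}$. Moreover, $c'(e)=c(e)$ unless $R_{1/2}$ spans $e$.

For $X\in\mathcal A$ and $e\in H(X)$, consider the edges $(u,v)$ of $N$ such that the $uv$-path in $H$ meets $H(X)$ exactly in $e$. Let $\ell(X,e)$ be their total $c'$-weight. For different $e$, these edge sets are disjoint subsets of $\delta(X)$. Every $T_\tau$ meets $\delta(X)$, so $g(\delta(X))\ge1/2$. Therefore
$$\sum_{e\in H(X)}\ell(X,e)\le\alpha-\tfrac12.\tag{5.2}$$

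**Lemma 5.4** *If $(e_1,\dots,e_m)$ is a rail for $X_1,\dots,X_m$, then $\sum_r\ell(X_r,e_r)\ge m/2-4\alpha$.*

**Proof:** Let $G_r$ be the set of edges of $N$ between $Z_1\cup\dots\cup Z_{r-1}$ and $Z_r\cup\dots\cup Z_{m-1}$, so that $G_1=G_m=\emptyset$. Put $x_r=c'(G_r)$. The path in $H$ joining the ends of an edge of $G_r$ stays in $Z$ and uses $e_r$. Hence $\ell(X_r,e_r)\ge x_r$.

Call $Z_r$ **high** if it meets $R_{1/2}$, and **low** otherwise. If $Z_r$ is low, then $c'(\delta(Z_r))=d(Z_r)\ge1$, so $x_r+x_{r+1}\ge1-c(Z_r,\overline Z)$. Thus
$$\sum_{Z_r\text{ low}}(1-x_r-x_{r+1})\le d(Z).$$

Next fix $\tau<1/2$. The indices $j$ with $T_\tau\cap G_j=\emptyset$ divide the sequence $Z_1,\dots,Z_{m-1}$ into runs, and no edge of $T_\tau$ joins two runs. The tree $T_\tau$ meets every high set and contains $t\notin Z$. So each run containing a high set is joined to $\overline Z$ by an edge of $T_\tau$.

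A run has two ends. Hence there are at most $2|T_\tau\cap\delta(Z)|$ pairs $(r,j)$ such that $Z_r$ is high, $j\in\{r,r+1\}$ and $T_\tau\cap G_j=\emptyset$. For each $j$, the last condition holds on a subset of $[0,1/2)$ of measure at least $1/2-x_j$. Integrating over $\tau$, we obtain
$$\sum_{Z_r\text{ high}}(1-x_r-x_{r+1})\le2d(Z).$$

Adding the two inequalities gives $2\sum_rx_r\ge m-1-3d(Z)\ge m-8\alpha$. □

### 5.3. Counting

**Theorem 5.5** *For every fixed $\alpha\ge1$, every MA-pair $(s,t)$ of a network with $n$ vertices satisfies $w_\alpha(s,t)=O(n^{\lfloor2\alpha\rfloor-2})$. In particular, $|\mathcal C_\alpha(s,t)|=O(n^{\lfloor2\alpha\rfloor-1})$.*

**Proof:** We use induction on $K$. If $K\le3$, then $\mathcal L=\emptyset$. If $K\ge4$, then $\lfloor2\alpha'\rfloor=K-2$, and the induction hypothesis gives $|\mathcal L|=O(n^{K-3})$.

By Lemma 2.1 and Markov's inequality, we can choose $H$ so that at least a fraction $1-2\alpha/(K+1)>0$ of the members of $\mathcal A$ satisfy $|H(X)|\le K$. By (5.1), it remains to show that $|\mathcal A_2|=O(n^{K-2})$.

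Since $\alpha-1/2<K/2$, we can fix $m$ such that $\theta=1-8\alpha/m$ satisfies $\theta K/2>\alpha-1/2$. Repeated use of Lemma 5.3 divides all but fewer than $M$ members of each $\mathcal S(F)$ into groups of $m$, each with two rails. By Lemma 5.4,
$$\sum_{X\in\mathcal S(F)}\ \sum_{e\in H(X)-F}\ell(X,e)\ge\theta\,(|\mathcal S(F)|-M).$$

We sum this over the at most $n^{K-2}$ sets $F$. Each $X\in\mathcal A_2$ lies in $\binom K2$ of the families $\mathcal S(F)$, and each term $\ell(X,e)$ occurs $K-1$ times. Using (5.2), we obtain
$$(K-1)\left(\alpha-\tfrac12\right)|\mathcal A_2|\ge\theta\binom K2|\mathcal A_2|-Mn^{K-2}.$$
By the choice of $m$, this gives $|\mathcal A_2|=O(n^{K-2})$. □

## 6. The Range $\alpha<3/2$

By Theorems 3.1 and 5.5, a bounded number of chains can be guaranteed exactly when $\alpha<3/2$. This section determines how that number grows for MA-pairs as $\alpha$ approaches $3/2$. We first replace Lemma 2.1 by a distribution whose success probability does not depend on $\alpha$.

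**Lemma 6.1** *For an MA-pair $(s,t)$, there is a random spanning tree $H$ such that each $X\in\mathcal C_{3/2}(s,t)$ satisfies $|H(X)|\le2$ with probability at least $2^{-10}$.*

**Proof:** See Appendix 3. □

**Theorem 6.2** *There is an absolute constant $C$ such that, for $1\le\alpha<3/2$, the maximum of $w_\alpha(s,t)$ over all networks and all their MA-pairs lies between $\lfloor1/(3-2\alpha)\rfloor$ and $C/(3-2\alpha)$.*

**Proof:** Let $k=\lfloor1/(3-2\alpha)\rfloor$, so that $\alpha\ge3/2-1/(2k)$. The lower bound is given by a single edge if $k=1$, and by Lemma 3.2 otherwise.

For the upper bound we use Section 5 with $K=2$, $q=52$ and $\mathcal L=\emptyset$. By Lemma 6.1, we can choose $H$ with $|\mathcal A_1|\ge2^{-10}|\mathcal A|$. By Lemma 5.2, $|\mathcal A_1-\mathcal A_2|\le104$. It remains to bound the size of $\mathcal A_2=\mathcal S(\emptyset)$.

Let $P$ be the $st$-path in $H$. For each $X\in\mathcal A_2$, the set $H(X)$ consists of one edge $e$ on $P$ and one edge $f$ off $P$. Let $M$ be the absolute constant given by Lemma 5.3 for $m=5$. Among any $M$ members there are five whose tree edges lie on two paths, and hence three whose edges $f$ lie on one path. The three sets $D(f)$ cannot be pairwise disjoint. By Dilworth's theorem, $\mathcal A_2$ splits into fewer than $M$ classes, in each of which the sets $D(f)$ are nested.

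Within a class, all edges $f$ lie in one branch of $H$, attached to $P$ at some vertex $o$. Divide the class in two according to the side of $o$ on which $e$ lies, and consider one of the two subclasses. Let $D'(e)$ be the side of $H-e$ that avoids $o$. Either all members of the subclass, or all their complements, have the form $D'(e)\cup D(f)$. The sets $D'(e)$ and the sets $D(f)$ form two chains on disjoint ground sets.

Since the subclass is an antichain, its members can be numbered $X_1,\dots,X_m$ so that one chain strictly increases and the other strictly decreases. If $m\ge2$, the edges $e$ and the edges $f$ therefore form two rails, whose sets $Z$ are $X_1-X_m$ and $X_m-X_1$. Lemma 5.4 and (5.2) give $m-8\alpha\le m(\alpha-1/2)$, whence $m\le24/(3-2\alpha)$. There are fewer than $2M$ subclasses, and the theorem follows. □

## 7. Chains for All Near-Minimum Cuts

We finally return to the contraction procedure, called CONTRACT in [11]. Here a chain of cuts is a set of cuts for which suitably chosen sides are nested.

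**Corollary 7.1** *For fixed $\alpha\ge1$, the $\alpha$-cuts of a network can be partitioned into $O(n^{\lfloor2\alpha\rfloor-1})$ chains, and this order is best possible. If $\alpha<4/3$, they can be partitioned into at most $n-1$ chains, of sizes at most $n-1,n-2,\dots,1$.*

**Proof:** Choose a pair, record the cuts of weight at most $\alpha\lambda$ that separate it, identify its two vertices, and repeat until one vertex remains. Each $\alpha$-cut of $N$ is recorded exactly once. Identification does not decrease the minimum cut weight, so every recorded cut is an $\alpha$-cut of the current network.

Choosing MA-pairs and applying Theorem 5.5 gives the first bound. Choosing the pairs of Theorem 4.3 gives the second. The network of Theorem 3.1(i) has $\Omega(n^{\lfloor2\alpha\rfloor})$ $\alpha$-cuts, so the order of the first bound cannot be improved. □

Two questions remain open. We do not know whether the lower bound $\lfloor1/(3-2\alpha)\rfloor$ in Theorem 6.2 is exact for every $\alpha<3/2$. Nor do we know whether the number of chains for the best pair stays bounded as $\alpha$ approaches $3/2$ from below.

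## Appendix 1. Proof of Lemma 3.2

We first show that $\lambda=1$. Let $W_j$ be the union of the vertex sets of $Q(j,1),\dots,Q(j,k)$. A cut that splits some $W_j$ contains an edge of weight 1 or a whole matching, and a matching has weight at least $2k\varepsilon=1$.

Now consider a cut that splits no $W_j$. We have $c(W_{j-1},W_j)=1/2-\varepsilon$ for $1\le j\le k$, and $c(W_{j-1},W_j)=1/2$ for the other $j$. If the cut separates some two of the sets $W_j$, it crosses the ring at least twice. If one of these crossings has $1\le j\le k$, the cut also contains an edge of weight $1/2$ on the path from $W_{j-1}$ to $W_j$ through $h_{j-1}$ and $h_j$. Its weight is then at least $3/2-2\varepsilon\ge1$. Otherwise two crossings already have weight 1. Every remaining cut has a side inside $\{h_0,\dots,h_k\}$ and contains at least two edges of weight $1/2$. Since $d(h_0)=1$, we have $\lambda=1$.

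Next we give the ordering. Take the layers $l=1,\dots,k$ in turn. In layer $l$, go around the ring through $Q(l,l),Q(l+1,l),\dots,Q(l-1,l)$, listing each path from its head. Finish with $h_1,\dots,h_{k-1},h_0,h_k$.

Call the weight from a vertex to the vertices already listed its *attachment*. When layer $l$ begins, its vertices have attachment $(l-1)\varepsilon$, and all later vertices have attachment 0. Each subsequent head in the layer has attachment $l\varepsilon$ when listed, and each vertex other than a head has at least 1. At these moments, every other unlisted vertex has attachment at most $l\varepsilon\le1/2$. After layer $k$, every $h_j$ has attachment $1/2$. Each vertex after $h_1$ is listed with attachment 1, while no unlisted vertex has more. Thus we have a maximum adjacency ordering.

Finally, for $i=1,\dots,k$, let
$$X_i=W_{i-k}\cup\dots\cup W_{i-1}\cup\{h_0,\dots,h_{i-1}\}.$$
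These sets contain $h_0$ but not $h_k$. They are pairwise incomparable, since they contain different collections of exactly $k$ sets $W_j$. Their weight is
$$c(W_{i-1},W_i)+c(W_{i+k-1},W_{i+k})+c(h_{i-1},h_i)=\tfrac32-\varepsilon.\qquad\square$$

## Appendix 2. Proof of Lemma 5.3

We pass to subsequences a bounded number of times. The word "many" refers to a number that can be made as large as required by taking $M$ large in terms of $m$, $K$ and $q$.

For a member $X_r$ with $H(X_r)=F\cup\{e_r,f_r\}$, let $I_r$ be the shortest path in $H$ from an end of $e_r$ to an end of $f_r$. It may be a single vertex. Pairwise intersecting subtrees of a tree have a common vertex. By Ramsey's theorem, therefore, many of the paths $I_r$ are pairwise vertex-disjoint, or many share a vertex.

*Case 1: the paths are pairwise disjoint.* We derive a contradiction. Write $X_r=\langle F\rangle\triangle U_r$, where $U_r=D(e_r)\triangle D(f_r)\ne\emptyset$. Let $B_r$ consist of the vertex of $I_r$ nearest to $t$ and all its descendants. Then $U_r\subseteq B_r$. The sets $B_r$ are distinct, and we may assume that they are pairwise disjoint or that $B_1\supset B_2\supset\cdots$.

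In the nested case, $B_{r+1}$ misses $I_r$, since otherwise $I_r$ would pass through the top vertex of $I_{r+1}$. So $B_{r+1}$ spans neither $e_r$ nor $f_r$, and it is contained in $U_r$ or disjoint from $U_r$. After passing to a subsequence, we therefore have one of two situations: the sets $U_r$ are pairwise disjoint, or $B_{r+1}\subseteq U_r\subseteq B_r$ for all $r$.

In the first situation, Lemma 5.1 makes $\langle F\rangle$ light, contrary to the definition of $\mathcal A_2$. In the second,
$$X_r\triangle X_{r+1}=U_r-U_{r+1}\subseteq B_r-B_{r+2}.$$
The sets $B_r-B_{r+2}$ with $r$ odd are disjoint and connected in $H$. One of them spans no edge of $F$, and so is not split by $\langle F\rangle$. For this $r$, the sets $X_r$ and $X_{r+1}$ are comparable, again a contradiction.

*Case 2: the paths share a vertex $o$.* Let $D'(e)$ be the side of $H-e$ that avoids $o$. For each $r$, the sets $D'(e_r)$ and $D'(f_r)$ lie in different components of $H-o$. Color these components red and blue at random. Some coloring gives the two sets different colors for at least half of the members. We keep those members, and name their edges so that $D'(e_r)$ is red and $D'(f_r)$ is blue.

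Each $D'(e)$ is $D(e)$ or its complement. Keeping half of the members again, we may assume that
$$X_r=Y\triangle D'(e_r)\triangle D'(f_r)$$
for one fixed set $Y$ with $H(Y)=F$. By Lemma 5.2, each edge outside $F$ occurs in at most $qK$ members, so we may assume that all $e_r$ and $f_r$ are distinct. By Ramsey's theorem, we may further assume that each of the sequences $(D'(e_r))$ and $(D'(f_r))$ is pairwise disjoint or strictly monotone under inclusion.

If both are pairwise disjoint, Lemma 5.1 with $Y_r=Y$ makes $Y$ light, contrary to the definition of $\mathcal A_2$. Suppose that only one is, say $(D'(e_r))$. Then Lemma 5.1 applies with $U_r=D'(e_r)$ and $Y_r=Y\triangle D'(f_r)$. It gives a light set $Y_r$ with $H(Y_r)=H(X_r)-e_r$, contrary to the definition of $\mathcal A_1$.

Hence both sequences are monotone. The edges $e_r$ lie in order on a path, and so do the edges $f_r$. Take $K-1$ disjoint blocks of $m$ consecutive indices. For each block, let $Z$ be the part of $H$ between its first and last edges $e_r$, and define $Z'$ likewise from the edges $f_r$. All these sets are disjoint, and $|F|=K-2$. So for some block, which we renumber $1,\dots,m$, neither $Z$ nor $Z'$ spans an edge of $F$.

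Since $Z$ is red, it spans no $f_r$. Since $Z'$ is blue, it spans no $e_r$. This proves the second condition for both rails. It also shows that $X_1$ splits neither $Z$ nor $Z'$. Now $X_1\triangle X_m=Z\cup Z'$, and $X_1$ and $X_m$ are incomparable. Therefore
$$\{Z,Z'\}=\{X_1-X_m,\ X_m-X_1\}.$$
Both sets avoid $t$ and have weight at most $d(X_1)+d(X_m)\le2\alpha$. This is the first condition. □

## Appendix 3. Proof of Lemma 6.1

Choose $\tau$ uniformly from $[0,1)$. Shrink $R_\tau$ to one vertex, and take a random spanning tree of the resulting network by Lemma 2.1. Let $H$ consist of $T_\tau$ and the edges of this tree, which we call *outer* edges.

Fix $X\in\mathcal C_{3/2}(s,t)$, and put
$$a(\tau)=|T_\tau\cap\delta(X)|\ge1,\qquad b(\tau)=\int_\tau^1a(\sigma)\,d\sigma.$$
By Lemma 2.2, the edges of $\delta(X)$ spanned by $R_\tau$ have weight at least $b(\tau)$. Given $\tau$, the expected number of outer edges in $\delta(X)$ is therefore at most $3-2b(\tau)$.

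Suppose first that $a(\tau)=1$ on a subset of $[0,15/32]$ of measure at least $1/32$. For such $\tau$ we have $b(\tau)\ge17/32$, so the expectation is at most $31/16$. By Markov's inequality, $\delta(X)$ has at most one outer edge with probability at least $1/32$. Thus $|H(X)|\le2$ with probability at least $2^{-10}$.

Otherwise, $a(\tau)\ge2$ on all of $[0,15/32]$ except a set of measure less than $1/32$. Since $b(0)\le3/2$, the set where $a(\tau)\ge3$ has measure at most $1/2-14/32=1/16$. Hence $a(\tau)\le2$ on a subset of $[0,1/8]$ of measure at least $1/16$. For such $\tau$,
$$b(\tau)\ge\tfrac78+\left(\tfrac{15}{32}-\tfrac18-\tfrac1{32}\right)=\tfrac{19}{16}.$$
The expectation is then at most $5/8$, so $\delta(X)$ has no outer edge with probability at least $3/8$. Thus $|H(X)|\le2$ with probability at least $3/128$. □

## References

[1] H.-C. An, R. Kleinberg and D.B. Shmoys: "Improving Christofides' algorithm for the s-t path TSP," *J. ACM* 62 (2015) Article 34.

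[2] H.-J. Bandelt and A.W.M. Dress: "A canonical decomposition theory for metrics on a finite set," *Advances in Mathematics* 92 (1992) pp.47–105.

[3] A.A. Benczúr and M.X. Goemans: "Deformable polygon representation and near-mincuts," *Mathematics of Operations Research* 33 (2008) pp.701–717.

[4] Y. Cong and C. Xu: "Sharp bounds on the number of small cuts," arXiv:2609.10255.

[5] E.A. Dinits, A.V. Karzanov and M.V. Lomonosov: "On the structure of a family of minimal weighted cuts in a graph," *Studies in Discrete Optimization* (in Russian), Nauka, Moscow (1976) pp.290–306.

[6] M. Henzinger and D.P. Williamson: "On the number of small cuts in a graph," *Information Processing Letters* 59 (1996) pp.41–44.

[7] D.R. Karger: "Minimum cuts in near-linear time," *J. ACM* 47 (2000) pp.46–76.

[8] A.V. Karzanov and E.A. Timofeev: "Efficient algorithm for finding all minimal edge cuts of a nonoriented graph," *Cybernetics* 22 (1986) pp.156–162.

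[9] S. Mukhopadhyay and D. Nanongkai: "Weighted min-cut: sequential, cut-query, and streaming algorithms," *Proc. 52nd ACM Symp. Theory of Computing* (2020) pp.496–509.

[10] H. Nagamochi and T. Ibaraki: "Computing edge-connectivity in multigraphs and capacitated graphs," *SIAM J. Discrete Mathematics* 5 (1992) pp.54–66.

[11] H. Nagamochi and T. Kameda: "Constructing cactus representation for all minimum cuts in an undirected network," *J. Operations Research Society of Japan* 39 (1996) pp.135–158.

[12] H. Nagamochi, K. Nishimura and T. Ibaraki: "Computing all small cuts in an undirected network," *SIAM J. Discrete Mathematics* 10 (1997) pp.469–481.

[13] C.St.J.A. Nash-Williams: "Edge-disjoint spanning trees of finite graphs," *J. London Mathematical Society* 36 (1961) pp.445–450.

[14] M.-X. Sun: "Near-minimum cuts and minimum cuts in weighted graphs: structure and deterministic linear-time algorithms," arXiv:2612.41440.

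[15] W.T. Tutte: "On the problem of decomposing a graph into n connected factors," *J. London Mathematical Society* 36 (1961) pp.221–230.
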